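\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Point}{\mathrm{Point}}
\newcommand{\Mo}{M^{\mathrm{obl}}}
\newcommand{\Ma}{M^{\mathrm{ada}}}
\newcommand{\dev}{\mathrm{dev}}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Proper Private Online Learning Needs\\ More than Logarithmically Many Mistakes}
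\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online classification when the sequence of published hypotheses must be differentially private and each hypothesis must belong to the class being learned. Golowich and Livni showed that privacy alone allows $O(\log T)$ mistakes on $T$ realizable examples, for every class of finite Littlestone dimension, and they left the proper case open. Properness alone is also known to allow $O(\log T)$ mistakes. We show that the two requirements together do not.
For point functions on $N\le T^{1/10}$ points, a class of Littlestone dimension one, the optimal mistake bound of a proper $(\ep,\delta)$-private learner is $\Theta(\ep^{-1}\log T\log\log N)$ against an oblivious adversary and $\Theta(\ep^{-1}\log T\log N)$ against an adaptive one. The lower bounds hold for all $\delta\le 1/T$, the algorithms have $\delta=0$, and both rates are multiplied by $d$ for a class of dimension $d$.
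We deduce that a Littlestone class can be learned properly and privately with $O(\log T)$ mistakes if and only if its hollow star number is finite.
\end{abstract}

\section{Introduction}
A model that is trained on a stream of personal data is published many times, and an observer can compare its versions. Private online learning asks that all the versions together be differentially private, while the learner still makes few mistakes. Golowich and Livni \cite{GL21} proved that this is possible for every class of finite Littlestone dimension $d$. Their learner makes $O_d(\log T)$ mistakes on any fixed realizable stream of length $T$. Li, Wang and Ye \cite{LWY25} later obtained the same rate against adaptive adversaries. (In this introduction $\ep$ is a constant and $\delta\le 1/T$ is inverse polynomial in $T$.)

These learners are \emph{improper}: they may publish hypotheses from outside the class. The proper problem was left for future work in \cite[footnote 1]{GL21}. There is reason to expect the logarithmic rate to survive. In the batch setting every Littlestone class has a proper private learner \cite{GGKM21}, and in the online setting without privacy a randomized proper learner makes only $O(d\log T)$ mistakes \cite{CM26}.

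We show that the logarithmic rate does not survive, and we find what replaces it in the simplest case (the model is defined in Section~\ref{sec:setup}):
\begin{itemize}
\item Against an oblivious adversary, there is a class of Littlestone dimension $d$ whose optimal proper private mistake bound is $\Theta(d\log T\log\log T)$ (Theorem~\ref{thm:obl}).
\item Against an adaptive adversary, the optimal bound for the same class is $\Theta(d\log^2T)$ (Theorem~\ref{thm:ada}).
\item A Littlestone class has a proper private learner with $O(\log T)$ mistakes, against either adversary, exactly when its minimal unrealizable samples have bounded size (Theorem~\ref{thm:char}).
\end{itemize}
The last result identifies the classes for which the theorem of \cite{GL21} can be made proper. The first two show that for proper learners adaptivity changes the dependence on $T$, already at $d=1$. For improper learners it does not. The class in the first two results depends on $T$, but one fixed class of dimension two obeys both lower bounds at every large horizon.

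\subsection{Related work}
Cohen et al.\ \cite{CLNSS24} proved that private online learning of point functions takes $\Omega(\log T)$ mistakes. Dmitriev, Szab\'o and Sanyal \cite{DSS24} proved a similar bound for a restricted family of learners, and Li, Wang and Ye \cite{LWY24} proved a bound of $\Omega(d\log T)$ for all nontrivial classes. Lyu \cite{Lyu25} made the oblivious upper bound polynomial in $d$, and Sanyal \cite{San26} separated private online learning from private online prediction. These lower bounds apply to improper learners, so for fixed $d$ and inverse polynomial $\delta$ they cannot exceed $O(\log T)$. To our knowledge, ours are the first lower bounds in this regime that do. The closest technique is that of \cite{LWY24}, from which we take the idea of inserting examples greedily from a hidden starting time and then locating that time by binary search.

Without privacy, proper online learning was studied by Hanneke, Livni and Moran \cite{HLM21} and, in the language of equivalence queries, by Chase and Freitag \cite{CF20}. For randomized proper learners, Daskalakis and Golowich \cite{DG22} proved a polylogarithmic mistake bound, and Chase and Mehalel \cite{CM26} proved the optimal bound $O(d\log T)$. The hollow star number was introduced by Bousquet et al.\ \cite{BHMZ20} to explain a logarithmic loss in proper PAC learning.

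A proper learner for a finite class is an algorithm for prediction from experts. Asi et al.\ \cite{AFKT23} gave private algorithms with polylogarithmic regret for the realizable oblivious version of that problem. Our results give its exact rates, against both adversaries, when at most one expert errs in each round.

\section{Preliminaries}
Logarithms are natural unless a base is shown. We make no attempt to optimize constants.

\subsection{Online Learning}
Let $\cH$ be a nonempty class of functions $\cX\to\{0,1\}$. In round $t\le T$ the learner publishes a hypothesis $h_t$, computed from the earlier examples and its own coins. It then receives an example $z_t=(x_t,y_t)$, and it makes a mistake if $h_t(x_t)\ne y_t$. The learner is \emph{proper} if always $h_t\in\cH$.\footnote{As usual for proper learning, $h_t$ is chosen before $x_t$ is seen. The algorithms of \cite{GL21,LWY25} work in this order.} A set of examples is \emph{realizable} if some $h\in\cH$ labels all of them correctly.

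\para{Littlestone dimension}
Consider a complete binary tree with a point at each internal vertex and with the labels $0$ and $1$ on the two edges below it. The tree is shattered if the examples along every branch are realizable. The largest depth of a shattered tree is $\Ldim(\cH)$. It equals the optimal mistake bound of a deterministic improper learner \cite{Lit88}.

\para{Hollow stars}
A \emph{hollow star} is a finite unrealizable set of examples whose proper subsets are all realizable. The \emph{hollow star number} of $\cH$ is the supremum of the sizes of its hollow stars \cite{BHMZ20}. We also use several stars at once. A \emph{$d\times N$ star array} is an array of examples with two properties: every $h\in\cH$ errs on some entry of each row, and deleting any one entry from each row leaves a realizable set. A hollow star of size $N$ is a $1\times N$ star array.

\para{Point functions}
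The class $\Point_N$ consists of the indicators $\one_x$ of the points $x\in[N]$. The class $\Point_N^d$ consists of the functions on $[d]\times[N]$ that equal $1$ at exactly one point of each row. For $N\ge2$ it has Littlestone dimension $d$, and its examples with label $0$ form a $d\times N$ star array.

\subsection{Differential Privacy}
\begin{definition}
A randomized algorithm $A$ is \emph{$(\ep,\delta)$-private} if $\Pr[A(S)\in F]\le e^\ep\Pr[A(S')\in F]+\delta$ for all events $F$ and all input sequences $S,S'$ that differ in one position. It is \emph{$\ep$-private} if this holds with $\delta=0$.
\end{definition}
If $S$ and $S'$ differ in at most $k$ positions and $f$ takes values in $[0,1]$, then iterating the definition gives \emph{group privacy}:
\begin{equation}\label{eq:group}
\E f(A(S))\le e^{k\ep}\big(\E f(A(S'))+k\delta\big).
\end{equation}

\para{Alarms}
We use a variant of the AboveThreshold mechanism (see \cite{DR14}) whose stopping probabilities are explicit. An \emph{alarm} with weights $\pi_1,\pi_2,\ldots\ge0$ reads statistics $q_1,q_2,\ldots$. It draws a secret threshold $\tau>0$ with $\Pr[\tau>y]=1/(1+y)$, and it \emph{rings} at the first $t$ for which $\Lambda_t:=\sum_{u\le t}\pi_ue^{\ep q_u}\ge\tau$. Thus
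\begin{equation}\label{eq:alarm}
\Pr[\text{silent through }t]=\frac1{1+\Lambda_t},\qquad
\Pr[\text{rings at }t]=\frac{\pi_te^{\ep q_t}}{(1+\Lambda_{t-1})(1+\Lambda_t)}.
\end{equation}
If every statistic changes by at most $1$, these probabilities change by a factor of at most $e^{3\ep}$.

Put $K=12\ep^{-1}\log T$. An alarm \emph{of level $\theta$} reads at most $T$ statistics and has all weights equal to $T^{-7}e^{-\ep\theta}$. Call it \emph{sound} if $T^{-5}<\tau\le T^5$, which fails with probability at most $2T^{-5}$. A sound alarm is silent as long as all its statistics are at most $\theta$, and it has rung once a statistic reaches $\theta+K$.

\section{Problem Setup}\label{sec:setup}
We use the two models of \cite{GL21}.

\para{Oblivious adversaries}
The map from $(z_1,\ldots,z_T)$ to $(h_1,\ldots,h_T)$ must be $(\ep,\delta)$-private. The mistake bound of a learner is its largest expected number of mistakes on a fixed realizable stream. Let $\Mo(\cH,T)$ be the infimum of the mistake bounds of proper private learners. We suppress $\ep$ and $\delta$ in this notation.

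\para{Adaptive adversaries}
Here $z_t$ may depend on $h_1,\ldots,h_{t-1}$ and on the adversary's coins, provided that the stream is always realizable. Privacy is defined by the following game. In each round an adaptive adversary submits two examples $z_t^0,z_t^1$, which are equal in all rounds but at most one. The learner receives $z^0_t$ throughout or $z^1_t$ throughout. The two resulting laws of $(h_1,\ldots,h_T)$ must satisfy the inequality of differential privacy. Let $\Ma(\cH,T)$ be the optimal mistake bound of a proper private learner in this model. Clearly $\Mo\le\Ma$.

For $\delta=0$ and finitely many outputs, oblivious privacy implies adaptive privacy. Indeed, the adversary's coins and an output sequence determine two neighboring streams, and the probability of that output sequence in each game is its probability on the corresponding fixed stream.

\section{Main Results}
In the first two theorems we assume that $T$ exceeds an absolute constant and that
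\begin{equation}\label{eq:range}
3\le N\le T^{1/10},\qquad 1\le d\le T^{1/10},\qquad T^{-1/10}\le\ep\le1,\qquad 0\le\delta\le 1/T .
\end{equation}
Their implied constants are absolute.

\begin{theorem}[Oblivious adversaries]\label{thm:obl}
Under \eqref{eq:range},
\[\Mo(\Point_N^d,T)=\Theta\Big(\frac{d\,\log T\,\log\log N}{\ep}\Big).\]
The lower bound holds for every class that has a $d\times N$ star array.
\end{theorem}

\begin{theorem}[Adaptive adversaries]\label{thm:ada}
Under \eqref{eq:range},
\[\Ma(\Point_N^d,T)=\Theta\Big(\frac{d\,\log T\,\log N}{\ep}\Big).\]
The lower bound holds for every class that has a $d\times N$ star array.
\end{theorem}

Taking $N=\lfloor T^{1/10}\rfloor$ gives the rates in the introduction. In dimension one these are the worst possible. In the next two statements we fix $\ep\in(0,1]$ and $a\ge1$, set $\delta=T^{-a}$, and let $T$ grow.

\begin{corollary}[Dimension one]\label{cor:one}
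The supremum of $\Mo(\cH,T)$ over classes of Littlestone dimension one is $\Theta(\log T\log\log T)$. The supremum of $\Ma(\cH,T)$ is $\Theta(\log^2T)$.
\end{corollary}

\begin{theorem}[When the logarithmic rate survives]\label{thm:char}
Let $\Ldim(\cH)<\infty$.
\begin{itemize}
\item If $\cH$ has finite hollow star number, then $\Mo(\cH,T)\le\Ma(\cH,T)=O_{\cH}(\log T)$.
\item Otherwise $\Mo(\cH,T)=\Omega(\log T\log\log T)$ and $\Ma(\cH,T)=\Omega(\log^2T)$ for infinitely many $T$.
\end{itemize}
\end{theorem}

For an example of the second case, take the indicators of the pairs $\{(n,0),(n,i)\}$ with $1\le i\le n$. This class has Littlestone dimension two. The example $((n,0),1)$ together with the examples $((n,i),0)$, $i\in[n]$, is a hollow star of size $n+1$. So here both lower bounds hold for \emph{all} large $T$.

For fixed $d\ge2$ we do not determine the worst rate over all classes of dimension $d$. We leave open whether some class is harder than $\Point_N^d$ as a function of $T$.

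\section{Algorithm}\label{sec:alg}
We describe two learners for $\Point_N$, for any $N\le T$. They also accept \emph{blank} examples, which change no count. To learn $\Point_N^d$ we run one copy for each row, and each copy treats the examples of other rows as blank. Whenever a learner is told to sample from an empty set, it publishes $\one_1$.

\para{Positive examples}
Both learners keep, for each $x$, an alarm of level $0$ on the number of examples $(x,1)$. When the first of these alarms rings, they publish the corresponding $\one_x$ from then on. This rule overrides everything below.

\para{The adaptive learner}
The procedure \texttt{Eliminate}$(S)$ starts, for each $x\in S$, an alarm of level $0$ on the number of examples $(x,0)$. In each round it publishes $\one_x$ for a fresh uniformly random $x\in S$ whose alarm is silent. Our adaptive learner is \texttt{Eliminate}$([N])$.

\para{The oblivious learner}
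\texttt{Eliminate} may need $K$ examples to react to a point. The next lemma, proved in Section~\ref{sec:score}, gives a score whose \emph{mean} reacts after about $b/\ep$ examples, for any $b$. The price of a small $b$ is that the score has a large range.

\begin{lemma}\label{lem:score}
For all integers $b,G\ge1$ there is a $5\ep$-private mechanism that reads up to $T$ bits and, before each bit, outputs a score $Z$ from a finite subset of $[0,6^{G+3(\log T)/b}]$. For every fixed input, at every time at which $c$ ones have been read,
\[1-\frac{9\ep c}{b}\ \le\ \E Z\ \le\ \varphi(c):=(63/64)^{\min\{G,\lfloor(\ep c/b)^{1/4}\rfloor\}}.\]
\end{lemma}

Algorithm~\ref{alg:main} samples points in proportion to independent scores. It runs in \emph{phases}, each of which tries to shrink a set of $s$ candidates to $s^{2/3}$. A phase consists of \emph{epochs}, with a multiplicative weights update after each. Here $s_0$ is a large absolute constant, and $w(P)=\sum_{x\in P}w(x)$.

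\begin{algorithm}[ht]
\caption{The oblivious learner for $\Point_N$}\label{alg:main}
\begin{algorithmic}
\STATE Set $S=[N]$.
\WHILE[one phase]{$s:=|S|\ge s_0$}
\STATE Set $R=\lceil\log s\rceil$, $b=\lceil10^6\log T/\log s\rceil$, $G=\lceil64\log\log s\rceil$, $\kappa=b/(18\ep)$.
\STATE Set $P=S$, $S'=\emptyset$, and $w(x)=1$ for $x\in P$.
\FOR{$256R$ epochs}
\STATE While some $x\in P$ has $w(x)>w(P)/\sqrt s$, move it to $S'$. If $P=\emptyset$, exit the for loop.
\STATE Set $\mu=w/w(P)$ on $P$. Let $c(x)$ count the examples $(x,0)$ in this epoch.
\STATE For each $x\in P$, start a score $Z(x)$ on the bits $\one[z_t=(x,0)]$, with parameters $b,G$.
\STATE For each $x\in P$, start a \emph{point alarm} of level $\kappa$ on $c(x)$.
\STATE Start an \emph{epoch alarm} of level $\sqrt s\,\kappa/8$ on $\sqrt s\sum_{x\in P}\mu(x)\min\{c(x),\kappa\}$.
\REPEAT
\STATE Let $U\subseteq P$ be the points with silent point alarms, and let $M=\sum_{x\in U}\mu(x)Z(x)$.
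\STATE Draw $x\in U$ in proportion to $\mu(x)Z(x)$ if $M\ge1/8$, and in proportion to $\mu(x)$ otherwise.
\STATE Publish $\one_x$, read the next example, and update the scores and alarms.
\UNTIL{the epoch alarm rings}
\STATE For each $x\in P$ independently: if $c(x)+\mathrm{Lap}(1/\ep)\ge\kappa/16$, \emph{flag} $x$ and halve $w(x)$.
\ENDFOR
\STATE Set $S=S'\cup\{x\in P: x\text{ was flagged fewer than }R\text{ times in this phase}\}$.
\ENDWHILE
\STATE Run \texttt{Eliminate}$(S)$.
\end{algorithmic}
\end{algorithm}

\subsection{Technical Overview}
Suppose that $m$ point functions are still consistent with the data. A good proper learner publishes one of them, say $\one_x$, with frequency at least about $1/m$. The adversary presents $(x,0)$ until the learner reacts, and then turns to the other $m-1$ points. If reacting takes $k(m)$ examples, the total number of mistakes is about
\[\sum_{m\le N}\frac{k(m)}{m}.\]
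Without privacy $k(m)=1$. We show that $k(m)$ has order $\ep^{-1}\log T$ against an adaptive adversary, and order $\ep^{-1}\log T/\log m$ against an oblivious one. The second formula produces the factor $\log\log N$.

\para{Suppressing a rare output}
A \emph{signal} of length $n$ is a randomized map from $a\in\{0,1\}^n$ to $X\in\{0,1\}^n$ in which the law of $(X_1,\ldots,X_t)$ depends only on $a_1,\ldots,a_{t-1}$. We write $\E_a$ for expectation on input $a$. The \emph{gain} of $a$ is $\sum_ta_t\E_aX_t$. In our application $a_t=1$ means that $(x,0)$ is presented, and $X_t=1$ means that $\one_x$ is published, so the gain counts mistakes.

\begin{lemma}\label{lem:signal}
Let $0<p\le1/2$. Let $b\ge64$, $k\ge1$ and $\ell\ge2\cdot10^4\log(1/p)$ be integers with $k\ep\le b/32$ and $ke^{k\ep}\delta\le p/64$. Let $n\ge k2^{(b+2)\ell}$ be a power of two. If an $(\ep,\delta)$-private signal of length $n$ has $\frac1n\sum_t\E_0X_t\ge p$ on the zero input, then some input has gain at least $kp/16$.
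\end{lemma}

For constant $p$ this is essentially the argument of \cite{LWY24}. For small $p$ a single output carries too little information to guide a binary search. We first find a time scale at which the local frequency of the signal is nearly constant. Potential arguments of this kind are familiar from sequence prediction \cite{Dru13}. With entropy as the potential, only $O(\log(1/p))$ scales need to be tried. We then reweight the probability space by the frequency in the recent past. Later inputs cannot affect this weight, so privacy is preserved, and the rare signal becomes a signal of constant size. The proof is in Section~\ref{sec:signal}.

\para{Why rare outputs can be suppressed faster}
Arrange the rounds as the leaves of a tree of arity $2^b$. In the usual tree mechanism \cite{DNPR10}, an example pays for privacy at all its ancestors, because it cannot know where its path will part from that of a later round $t$. We close each vertex with probability $1/2$, and let the score be nonzero only in rounds whose whole path is open. Given that $t$ is such a round, the two paths part at the example's deepest reachable ancestor with probability at least $1/2$. So the example can pay at that vertex alone. This is modeled on the hashing of prefixes in protocols for the greater-than function (see \cite{MNSW98}). The score is usually zero, but a learner with many candidates will usually find some whose scores are not.

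\para{Adaptive adversaries}
An adaptive adversary can wait for the rounds in which $\one_x$ is likely, given the past. To escape it, the learner must stop favoring $x$ for good. But the last time at which $x$ is favored then reveals when the attack began, and this takes $\Omega(\ep^{-1}\log T)$ examples however rare $x$ was.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:obl}}\label{sec:obl}

\para{Stages:}
Both lower bounds use the following scheme. Let $n$ be the largest power of two with $n\le T/(dN)$, so $n\ge T^{0.8}/2$. The adversary treats the rows of the star array one after another. It divides the current row into \emph{alive} and \emph{dead} examples, starting with $N_0\le N-1$ alive ones. For $m=N_0,\ldots,2$ it plays a \emph{stage} of $n$ rounds that begins with $m$ alive examples. In a stage it presents only dead examples and copies of at most one alive example. At the end of the stage exactly one alive example is declared dead, namely the presented one if there is one. Rounds left after the last stage are filled with a dead example. One entry of each row is never presented, so the stream is realizable.

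We choose the strategies for the stages in order. The \emph{background} strategy for a stage presents, in each round, an independent uniformly random dead example of the row. Under this strategy, let $D$ be the number of rounds of the stage in which $h_t$ errs on at least one dead example of the row. If $\E D\ge n/16$, the background strategy causes at least $n/(16N)\ge T^{0.7}/32$ expected mistakes. This is more than we will claim for any stage, and we use that strategy. So we may assume that
\begin{equation}\label{eq:dead}
\E D<n/16 .
\end{equation}
In each of the other $n-D$ rounds, $h_t$ errs on an alive example, since $h_t\in\cH$. This is our only use of properness.

\para{Lower bound:}
Take $N_0=\min\{N-1,\lfloor T^{\gamma}\rfloor\}$ for a small absolute constant $\gamma>0$. The alive sets will be deterministic. Consider a stage with $m$ alive examples and put $p=1/(2m)$. By \eqref{eq:dead}, there is an alive example $z$ on which, under the background strategy, $h_t$ errs in at least $pn$ rounds in expectation.

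Define a signal as follows. On input $a$, play the earlier stages. In round $t$ of this stage present $z$ if $a_t=1$, and a background example otherwise. Let $X_t$ indicate that the hypothesis of that round errs on $z$. This signal is $(\ep,\delta)$-private for each value of the adversary's coins, and hence also on average. Set
\[\ell=\lceil2\cdot10^4\log(2m)\rceil,\qquad b=\Big\lfloor\frac{\log_2T}{2\ell}\Big\rfloor-2,\qquad k=\Big\lfloor\frac b{32\ep}\Big\rfloor .\]
For small $\gamma$ and large $T$ we have $b\ge64$. Also $2^{(b+2)\ell}\le\sqrt T$, $e^{k\ep}\le\sqrt T$ and $k\le T^{0.1}\log_2T$. With \eqref{eq:range}, these give all the hypotheses of Lemma~\ref{lem:signal}. So some input causes at least
\[\frac{kp}{16}=\Omega\Big(\frac{\log T}{\ep\,m\log(2m)}\Big)\]
expected mistakes in the stage. We use that input and declare $z$ dead.

Since $\sum_{m=2}^{N_0}1/(m\log2m)\ge\log\log(2N_0+2)-\log\log4=\Omega(\log\log N)$, the $d$ rows together cause $\Omega(d\ep^{-1}\log T\log\log N)$ expected mistakes. The stream is random but independent of the learner's coins, so some fixed stream does as well.

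\para{Privacy:}
Consider the record of a run of Algorithm~\ref{alg:main}, consisting of all ringing times, scores, flags and published hypotheses. The record determines the epochs, their parameters and the distributions $\mu$. The components use independent coins. Hence the probability of a given record is a product with one factor for each alarm, score and flag, and one for each published hypothesis. The factors for the hypotheses depend only on the record.

Change one example. It lies in at most one epoch. The change affects at most two alarms for positive examples, two point alarms (or alarms of \texttt{Eliminate}), two scores, two flags and one epoch alarm. Each affected statistic changes by at most $1$. For the epoch alarm this holds because $\mu(x)\le s^{-1/2}$, and because at most one count rises and at most one falls. So the product changes by a factor of at most $e^{(6+6+10+2+3)\ep}=e^{27\ep}$. For $\Point_N^d$ at most two copies are affected. Running with $\ep/54$ in place of $\ep$ gives an $\ep$-private learner, at the cost of a constant factor below.

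\para{Utility:}
It suffices to treat $d=1$. We begin with the last line of the algorithm.

\begin{claim}\label{cl:elim}
Suppose that the alarms of \texttt{Eliminate}$(S)$ are sound and that some point of $S$ never receives the label $0$. Then it makes at most $(K+1)(1+\log|S|)$ expected mistakes on examples with label $0$, even against an adaptive adversary.
\end{claim}
\begin{proof}
Condition on the thresholds. Let $V_t\neq\emptyset$ be the set of points with silent alarms in round $t$. Given the past, an example $(x,0)$ causes a mistake with probability $\one[x\in V_t]/|V_t|$. Each $x$ receives at most $K+1$ such examples while it is in $V_t$. Order $S$ by the time of leaving $V_t$, with the points that never leave at the end. While the $j$-th point from the end is in $V_t$, we have $|V_t|\ge j$. So the probabilities sum to at most $(K+1)\sum_{j\le|S|}1/j$.
\end{proof}

Fix a stream labeled by $\one_{x^\star}$. Draw in advance a threshold for every role and every possible starting round of an alarm with a level. There are at most $3T^2$ of these, so all are sound with probability at least $1-6T^{-3}$. The complementary event contributes $O(1)$ expected mistakes, and we condition on sound thresholds. Then positive examples cause at most $K+1$ mistakes, and the overriding rule can only publish $\one_{x^\star}$. It remains to count mistakes on negative examples.

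\emph{The cost of an epoch.}
Condition also on the Laplace noise. As the stream is fixed, this determines the epochs, the distributions $\mu$ and the sets $U$. The scores remain independent and obey Lemma~\ref{lem:score}. For $s\ge s_0$ they are at most $s^{1/4}$, and $K\le\sqrt s\,\kappa/8$.

While the epoch alarm is silent we therefore have $\sum_x\mu(x)\min\{c(x),\kappa\}<\kappa/4$. So the set $U_0=\{x\in P:c(x)\le\kappa\}$ has $\mu(U_0)\ge3/4$, and $U_0\subseteq U$ by soundness. The sum $\sum_{x\in U_0}\mu(x)Z(x)$ has mean at least $3/8$. Its variance is at most $\sum_x\mu(x)^2s^{1/4}\,\E Z(x)\le s^{-1/4}$. By Chebyshev's inequality, $\Pr[M<1/8]\le16s^{-1/4}$. Hence in any round
\[\Pr[\one_x\text{ is published}]\le\one[x\in U]\;\mu(x)\big(8\varphi(c(x))+22s^{-1/4}\big).\]
Each example $(x,0)$ raises $c(x)$ by one, and $x\in U$ implies $c(x)<\kappa+K$. So the expected number of mistakes in the epoch is at most
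\[\sum_{0\le c<\kappa+K}\big(8\varphi(c)+22s^{-1/4}\big)
\le8\sum_{g\ge0}\Big(\frac{63}{64}\Big)^g\Big(\frac{(g+1)^4b}{\ep}+1\Big)+(\kappa+K+1)\big(8e^{-G/64}+22s^{-1/4}\big).\]
This is $O(\ep^{-1}\log T/\log s)$. A phase has $O(\log s)$ epochs, so it costs $O(\ep^{-1}\log T)$.

\emph{The number of phases.}
Now let the Laplace noise be random again. When an epoch alarm rings, $\sum_x\mu(x)\min\{c(x),\kappa\}>\kappa/8$. So the points with $c(x)\ge\kappa/16$ have $\mu$-mass at least $1/16$. Each is flagged with probability at least $1/2$. Thus each completed epoch multiplies $w(P)$ by at most $63/64$ in conditional expectation.

A point with fewer than $R$ flags has weight more than $2^{-R}$. By Markov's inequality, the probability that the phase is completed with such a point left in $P$ is at most $2^Rs\,e^{-4R}\le1/2$. Next, each move to $S'$ multiplies $w(P)$ by less than $1-s^{-1/2}$, and $2^{-256R}\le w(P)\le s$ as long as $P\ne\emptyset$. Hence $|S'|\le1+\sqrt s(\log s+256R)\le s^{2/3}$.

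So, given the past, with probability at least $1/2$ a phase either reaches the end of the stream or shrinks $|S|$ to at most $s^{2/3}$. The expected number of phases is $O(\log\log N)$.

\emph{The target survives.}
Since $c(x^\star)=0$, an epoch flags $x^\star$ with probability at most $e^{-\ep\kappa/16}=e^{-b/288}$. We have $b\ge10^6$ and $Rb\ge10^6\log T$. So the probability of $R$ flags in one phase is at most $2^{256R}e^{-Rb/288}\le T^{-3}$. Every phase lasts at least one round. Thus, except with probability $T^{-2}$, the target stays in $S$, and Claim~\ref{cl:elim} bounds the cost of \texttt{Eliminate}$(S)$ by $O(K)$. The total is $O(\ep^{-1}\log T\log\log N)$. \qed

\subsection{Proof of Theorem~\ref{thm:ada}}

\para{Upper bound:}
Run \texttt{Eliminate}$([N])$ in each row. It is $O(\ep)$-private by the product argument above. Since $\delta=0$, it is also private against adaptive adversaries. With sound alarms, positive examples cause at most $K+1$ mistakes in each row, and Claim~\ref{cl:elim} bounds the rest by $O(K\log N)$.

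\para{Lower bound:}
We use the stages of Section~\ref{sec:obl} with $N_0=N-1$. The alive set will now be a function of the hypotheses published in earlier stages. All probabilities below include the randomness of those stages. We identify a hypothesis with its restriction to the array, so there are finitely many transcripts.

Consider a stage with $m$ alive examples, and assume \eqref{eq:dead}. Split it into blocks of $L$ rounds, where $L$ is the power of two in $[T^{0.3},2T^{0.3})$. Call an alive example $z$ \emph{heavy} in a block if $h_t$ errs on $z$ in at least $L/(2m)$ rounds of the block. Let $R_z$ be the number of blocks of the stage in which $z$ is heavy. For $r\ge1$, let $z(r)$ be the first alive example to have been heavy in $r$ blocks, if there is one, with ties broken in a fixed order. Define the event
\[F_r=\{z(r)\text{ exists and }R_{z(r)}=r\}.\]
It says that $z(r)$ is never heavy again, and it depends only on the published hypotheses.

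Write $\Pr_0$ for probability under the background strategy, and put $\bar r=\lfloor n/(2LN)\rfloor\ge T^{0.4}/10$. The event $F_r$ implies that $r$ is one of the $m$ numbers $R_z$. So at most $m$ of these events occur together, and we can fix $r\le\bar r$ with
\begin{equation}\label{eq:Fr}
\Pr\nolimits_0[F_r]\le N/\bar r\le10\,T^{-0.3}.
\end{equation}
By \eqref{eq:dead}, $D\le n/4$ with probability at least $3/4$. In that case at least half of the blocks contain at least $L/2$ rounds with an error on an alive example. Each such block has a heavy example, so some $R_z$ is at least $n/(2Lm)\ge r$. Thus $\Pr_0[z(r)\text{ exists}]\ge3/4$.

\emph{The strategy.}
Let $k=\lfloor\log T/(10\ep)\rfloor$. The adversary plays the background strategy until the end of the block in which $z(r)$ is determined. In each later round of the stage it computes the probability $\rho_t$ that $h_t$ errs on $z(r)$, given all earlier examples and hypotheses. If $\rho_t\ge1/(8m)$ and it has attacked fewer than $k$ times, it \emph{attacks} by presenting $z(r)$. Otherwise it presents a background example. At the end it declares $z(r)$ dead, or the first alive example if $z(r)$ does not exist.

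Nothing changes before $z(r)$ is determined, so $z(r)$ still exists with probability at least $3/4$. For $0\le j\le k$, consider the strategy that stops after $j$ attacks. Strategies $j-1$ and $j$ agree until the $j$-th attack is due, differ in that round, and then both present background examples. This is an instance of the privacy game of Section~\ref{sec:setup}. Chaining the $k$ inequalities and using \eqref{eq:Fr} gives
\[\Pr[F_r]\le e^{k\ep}\big(\Pr\nolimits_0[F_r]+k\delta\big)=o(1).\]

\emph{The adversary makes $k$ attacks.}
Let $\xi_t$ indicate that $z(r)$ has been determined before round $t$, that $\rho_t<1/(8m)$, and that $h_t$ errs on $z(r)$. Given the past, $\xi_t$ has mean at most $1/(8m)$. By the Azuma--Hoeffding inequality, the probability that $\sum\xi_t\ge L/(4m)$ in some block is at most $Te^{-L/(32m^2)}=o(1)$.

Suppose that this does not happen, that $z(r)$ exists, and that there are fewer than $k$ attacks. Then every round with $\rho_t\ge1/(8m)$ is an attack. So in every later block, $h_t$ errs on $z(r)$ fewer than $L/(4m)+k\le L/(2m)$ times. This means that $F_r$ occurs. We conclude that there are $k$ attacks with probability at least $3/4-o(1)\ge1/2$.

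Given the past, each attack causes a mistake with probability at least $1/(8m)$. So the stage causes at least $k/(16m)$ expected mistakes. Summing over $2\le m\le N-1$ and over the $d$ rows gives $\Omega(d\ep^{-1}\log T\log N)$. \qed

\subsection{Proofs of Corollary~\ref{cor:one} and Theorem~\ref{thm:char}}
The lower bounds follow from Theorems~\ref{thm:obl} and~\ref{thm:ada} with $d=1$. For the corollary take $N=\lfloor T^{1/10}\rfloor$. For the theorem take $T=N^{10}$, where $N$ ranges over the sizes of large hollow stars. For the upper bounds we use the following known result.

\begin{theorem}[{\cite[Theorem 1.1 and the remark closing Section 3]{LWY25}}]\label{thm:LWY}
If a class has a deterministic proper online learner with mistake bound $m$, then it has a proper learner that is $(\ep,\delta)$-private against adaptive adversaries and makes $O_m(\ep^{-1}\log(T/\delta))$ expected mistakes against them.
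\end{theorem}
We will replace the hypotheses of this learner by random ones, using fresh coins in each round. This preserves adaptive privacy, as one sees by fixing those coins.

\para{Dimension one:}
If $\Ldim(\cH)=1$, then at every point one of the two labels is taken by at most one hypothesis. So there is a function $f$ from which, at each $x$, at most one $h\in\cH$ differs. Call that $h$ the owner of $x$.

Suppose that $|\cH|\le T$. Translate $(x,y)$ to $(\text{owner of }x,\ \one[y\ne f(x)])$, or to a blank if $x$ has no owner. This turns the problem into $\Point_{|\cH|}$ with the same mistakes. The upper bounds above used only $N\le T$, so they apply.

Suppose that $|\cH|>T$. The class $\cH\cup\{f\}$ has a proper learner with one mistake, which predicts with $f$ until it errs. Apply Theorem~\ref{thm:LWY}, and replace each output $f$ by a uniformly random one of $T$ fixed members of $\cH$. This adds at most one expected mistake. The corollary follows. \qed

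\para{Finite hollow star number:}
Let $d=\Ldim(\cH)$, and let $k\ge1$ bound the sizes of hollow stars. Let $\bar\cH$ be the class of functions that agree, on each finite set, with some member of $\cH$. The two classes realize the same finite samples, so they have the same dimension and the same hollow stars.

First, $\bar\cH$ has a deterministic proper learner with a finite mistake bound. This is known \cite{CF20,HLM21}, and we recall the argument. We show by induction that each nonempty $V\subseteq\bar\cH$ of dimension at most $j$ can be learned with hypotheses from $\bar\cH$ and at most $m_j$ mistakes, where $m_0=0$ and $m_j=k(m_{j-1}+1)$. Choose $f$ so that $V_x=\{h\in V:h(x)\ne f(x)\}$ has dimension less than $j$ for every $x$. If $f\in\bar\cH$, predict with $f$ until it errs at some $x$, and continue with $V_x$. Otherwise the examples labeled by $f$ contain a hollow star, so at most $k$ of the classes $V_x$ cover $V$. Try their learners in turn, abandoning each after $m_{j-1}+1$ mistakes.

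Second, each $f\in\bar\cH$ can be imitated by a random member of $\cH$. We use the standard construction behind the definability of types in stable theories. Choose $g_1,g_2,\ldots\in\cH$ and finite sets $\emptyset=A_0\subseteq A_1\subseteq\cdots$ as follows. The function $g_n$ agrees with $f$ on $A_{n-1}$. The set $A_n$ contains a point for every pattern $(\one[g_i(x)\ne f(x)])_{i\le n}$ that occurs in $\cX$.

Suppose that $g_{i_1},\ldots,g_{i_r}$, with $i_1<\cdots<i_r$, all differ from $f$ at some $x$. Let $x_v\in A_{i_v}$ have the same pattern as $x$ on $g_1,\ldots,g_{i_v}$. Then $g_{i_u}(x_v)\ne f(x_v)$ exactly when $u\le v$. Binary search on $u$ gives a shattered tree of depth $\lfloor\log_2r\rfloor$, so $r<2^{d+1}$. Hence a uniformly random one of $g_1,\ldots,g_{2^{d+1}T}$ differs from $f$ at any given point with probability at most $1/T$.

Now apply Theorem~\ref{thm:LWY} to $\bar\cH$ and replace each output by its imitation. This adds at most one expected mistake, and Theorem~\ref{thm:char} follows. \qed

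\subsection{Proof of Lemma~\ref{lem:signal}}\label{sec:signal}
For an interval $I$ of rounds, let $\lambda_I$ be the average of $X_t$ over $I$. Divide $[n]$ recursively into $B=2^{b+2}$ equal intervals, down to depth $\ell$. All these intervals have length at least $k$. Our first claim finds a stretch of time in which the past predicts the local frequency.

\begin{claim}\label{cl:scale}
There are intervals $J_0<J_1<\cdots<J_{2^b}$, each of length at least $k$, such that $W=\lambda_{J_0}$ satisfies $w:=\E_0W\ge p/2$ and $\E_0|\lambda_{J_u}-W|\le w/4$ for all $u\ge1$.
\end{claim}
\begin{proof}
Let $\bar p=\E_0\lambda_{[n]}\ge p$ and $\psi(y)=y\log y$. Let $\Psi_i$ be the average of $\E_0\psi(\lambda_I)$ over the intervals of depth $i$. Then $\Psi_0\ge\psi(\bar p)$ by convexity, and $\Psi_\ell\le0$. So some $i<\ell$ has $\Psi_{i+1}-\Psi_i\le\bar p\log(1/\bar p)/\ell$.

Let $I$ have depth $i$, and let $J$ range over its children. Apply Pinsker's inequality to the distribution $\lambda_J/(B\lambda_I)$ and the uniform distribution. It gives
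\[\avg_J|\lambda_J-\lambda_I|\le\sqrt{2\lambda_I\Big(\avg_J\psi(\lambda_J)-\psi(\lambda_I)\Big)},\]
which also holds when $\lambda_I=0$. Let $\dev_I$ be the expectation of the left side on the zero input. By Cauchy--Schwarz,
\[\avg_I\dev_I\le\sqrt{2\bar p(\Psi_{i+1}-\Psi_i)}\le\bar p/100 .\]
Since $\avg_I\E_0\lambda_I=\bar p$, we can fix $I$ with $\E_0\lambda_I\ge p/2+50\,\dev_I$.

Let $J_0$ be the left half of $I$. The averages over the two halves are equally far from $\lambda_I$, so $\E_0|W-\lambda_I|\le\dev_I$. Thus $w\ge p/2+49\,\dev_I$. Over the $2^{b+1}$ children $J$ in the right half, the average of $\E_0|\lambda_J-W|$ is at most $3\,\dev_I\le w/16$. By Markov's inequality, at least $2^b$ of them have $\E_0|\lambda_J-W|\le w/4$.
\end{proof}

The second claim is a packing bound in terms of mutual information.

\begin{claim}\label{cl:info}
Let $Q,P_1,\ldots,P_m$ be distributions on a finite set, and let $\alpha,\beta\ge0$. Suppose that $P_s(F)\le e^\alpha Q(F)+\beta$ for all $s$ and $F$. If $s$ is uniform in $[m]$ and $X\sim P_s$, then $I(s;X)\le\alpha+\log4+2\beta\log m$.
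\end{claim}
\begin{proof}
Let $Q'=\frac12Q+\frac1{2m}\sum_sP_s$. Then $I(s;X)\le\avg_s\mathrm{KL}(P_s\|Q')$, as holds for any distribution $Q'$. The set $F_s=\{P_s>2e^\alpha Q\}$ satisfies $P_s(F_s)\le P_s(F_s)/2+\beta$, so $P_s(F_s)\le2\beta$. The ratio $P_s/Q'$ is at most $4e^\alpha$ outside $F_s$ and at most $2m$ on it.
\end{proof}

\para{Concluding the proof of Lemma~\ref{lem:signal}}
Put $\theta=w/8\ge p/16$, and suppose that every input has gain less than $k\theta$. For $s\in[2^b]$ define an input $a^s$ from left to right. It is zero before $J_s$. From the start of $J_s$ on, $a^s_t=1$ exactly when $\E_{a^s}X_t\ge\theta$, a quantity that is determined by the earlier bits. As its gain is less than $k\theta$, the input $a^s$ has fewer than $k$ ones. For $u\ge s$, splitting $J_u$ according to the value of $a^s_t$ gives
\[\E_{a^s}\lambda_{J_u}\le\theta+k\theta/|J_u|\le w/4 .\]

Let $P_s$ be the law of $X$ on input $a^s$, reweighted by $W/w$. Let $Q$ be the law on the zero input, reweighted in the same way. These are probability distributions, because all these inputs vanish until after $J_0$. Put $Y_u=\min\{1,\lambda_{J_u}/W\}$, which is defined on their supports. The mean of $Y_u$ under $P_s$ is $\E_{a^s}\min\{W,\lambda_{J_u}\}/w$. For $u\ge s$ this is at most $1/4$. For $u<s$ it is the same as on the zero input, and so at least $3/4$ by Claim~\ref{cl:scale}.

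Let $s$ be uniform and $X\sim P_s$. Reveal the $b$ binary digits of $s-1$, starting from the most significant. Given the earlier digits, $s$ is uniform on an interval, and the next digit says whether $s\le u$, where $u$ is the last index in the first half of that interval. The two conditional means of $Y_u$ differ by at least $1/2$. So each of the two conditional laws of $X$ is at total variation distance at least $1/4$ from their average. By Pinsker's inequality, the digit has conditional mutual information at least $1/8$ with $X$. The chain rule gives $I(s;X)\ge b/8$.

On the other hand, apply \eqref{eq:group} to the function $W\one_F$, which takes values in $[0,1]$. This gives
\[P_s(F)\le e^{k\ep}Q(F)+ke^{k\ep}\delta/w\le e^{k\ep}Q(F)+1/32 .\]
By Claim~\ref{cl:info}, $I(s;X)\le b/32+\log4+b/16$. The two bounds force $b\le32\log4<64$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{sec:score}
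We build the score in three steps. The first handles $2^b$ time steps. Its mean must respond linearly even to small counts, because in the second step the ones may be spread over many copies of it.

\begin{claim}\label{cl:linear}
There is a mechanism that reads counts $n_0,\ldots,n_{2^b-1}\ge0$ and outputs $Z_t\in[0,3]$ before reading $n_t$. It is $3\ep$-private with respect to changing one count by one. With $Y=\ep\sum_{u<t}n_u$, it satisfies
\[1-8Y/b\le\E Z_t\le1-\tfrac1{16}\min\{1,Y/b\}.\]
\end{claim}
\begin{proof}
Draw $j$ uniformly from $[2b]$. Split the steps into consecutive blocks of length $2^j$, with a single incomplete block if $j>b$. Each block runs its own alarm. The statistic $q_u$ at step $u$ is the sum of the counts in the block before $u$. The first step of a block has weight zero. Any other step is an odd multiple of $2^{i-1}$ for a unique $i\le j$, which we call its \emph{height}, and it has weight $4^{i-j}$. A block has at most $2^{j-i}$ steps of height $i$, so its weights sum to at most $2$.

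Let $\Lambda^0_t$ be the sum of the weights in the block of $t$, up to and including $t$. Output $Z_t=1+\Lambda_t^0$ if the alarm of this block is silent through $t$, and $Z_t=0$ otherwise. A count affects only one alarm, which gives privacy.

Fix $t$. For each $j$ put $\Delta_j=\Lambda_t-\Lambda_t^0\ge0$. By \eqref{eq:alarm}, $1-\E[Z_t\mid j]=\Delta_j/(1+\Lambda_t^0+\Delta_j)$. This lies between $\frac14\min\{1,\Delta_j\}$ and $\min\{1,\Delta_j\}$. So it suffices to show that
\begin{equation}\label{eq:sum}
\min\{Y/2,b\}\le\sum_{j=1}^{2b}\min\{1,\Delta_j\}\le15Y .
\end{equation}
Let $y_i$ be the sum of $\ep n_u$ over those $u<t$ for which the smallest dyadic interval containing $u$ and $t$ has length $2^i$. Thus $\sum_iy_i=Y$, and $y_i=0$ for $i>b$. Write $y[i,j]=y_i+\cdots+y_j$.

\emph{The upper bound in \eqref{eq:sum}.}
Let $u\le t$ be a step of height $i$ in the block of $t$. A dyadic interval that contains $t$ and a step before $u$ contains both $u-1$ and $u$, so it has length at least $2^i$. Hence $\ep q_u\le y[i,j]$, and
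\[\Delta_j\le\sum_{i\le j}2^{i-j}\big(e^{y[i,j]}-1\big).\]
Call $j$ \emph{crowded} if $y[i,j]>(j-i+1)/4$ for some $i\le j$. Take such an interval $[i,j]$ for the largest crowded $j$, then one for the largest crowded index below $i$, and so on. These intervals are disjoint and cover the crowded indices. So there are at most $4Y$ crowded indices. For the other indices we use $e^y-1\le ye^y$ and write $g=j-i$. Their $\Delta_j$ sum to at most
\[\sum_{g\ge0}2^{-g}e^{(g+1)/4}\sum_{j>g}y[j-g,j]\le Y\sum_{g\ge0}(g+1)2^{-g}e^{(g+1)/4}\le11Y .\]

\emph{The lower bound in \eqref{eq:sum}.}
Suppose that $i\le j$ and $y_i>0$. Then $t$ lies in the right half of its dyadic interval of length $2^i$. The first step $u$ of that half has height $i$ and $\ep q_u=y[i,j]$. So $\Delta_j\ge4^{i-j}(e^{y[i,j]}-1)$.

Define $Q_j=\max_{i\le j}\big(y[i,j]/2-(j-i)\big)\ge0$ and $Q_0=0$. If $Q_j>0$, a maximizing $i$ has $y_i>0$, and therefore
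\[\Delta_j\ge4^{i-j}\big(e^{2(j-i)}e^{2Q_j}-1\big)\ge e^{2Q_j}-1\ge Q_j .\]
The recursion $Q_j=y_j/2+(Q_{j-1}-1)_+$ gives
\[\min\{1,Q_j\}=y_j/2+(Q_{j-1}-1)_+-(Q_j-1)_+ .\]
If $Q_{2b}\le1$, these terms sum to $Y/2$. Otherwise, since $y_j=0$ for $j>b$, we have $Q_j>1$ for all $b\le j\le2b$, and the sum is at least $b$.
\end{proof}

The second step extends the horizon to $T$ at no cost in privacy.

\begin{claim}\label{cl:perc}
There is a $3\ep$-private mechanism that reads up to $T$ bits and outputs $Z\in[0,6^\ell]$ before each bit, where $\ell=\lceil(\log_2T)/b\rceil$. After $c$ ones, $1-8\ep c/b\le\E Z\le1$. If $c\ge b/\ep$, then $\E Z\le63/64$.
\end{claim}
\begin{proof}
Place the rounds, in order, at the leaves of a tree of arity $2^b$ and depth $\ell$. Each vertex other than the root is independently \emph{open} or \emph{closed}, with probability $1/2$ each. A vertex is \emph{reachable} if the path from the root to it, including the vertex itself, has no closed vertex. Charge each one in the input to the deepest reachable internal ancestor of its leaf.

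Every internal vertex $v$ runs an independent copy of the mechanism of Claim~\ref{cl:linear}. Its steps are its children, and the count of a child is the number of ones below that child that are charged to $v$. In round $t$ we output
\[Z=2^\ell\cdot\one[t\text{ is reachable}]\cdot\prod_vZ^v,\]
where $v$ ranges over the $\ell$ internal ancestors of $t$, and $Z^v$ is the output of $v$ at the child that contains $t$. This uses only bits before round $t$. The set of open vertices does not depend on the input. Given this set, a bit affects one count of one copy. So the mechanism is $3\ep$-private.

Condition on the event that $t$ is reachable, which has probability $2^{-\ell}$. Let $c_v$ be the sum of the counts that $v$ read before it output $Z^v$, and let $c'=\sum_vc_v\le c$. Consider a one in a round $u<t$, and let $v$ be the deepest common ancestor of $u$ and $t$. With probability $1/2$ the child of $v$ that contains $u$ is closed, and then this one is counted in $c_v$. Hence $\E c'\ge c/2$.

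Given the open vertices, the $Z^v$ are independent and their means lie in $[0,1]$. By Claim~\ref{cl:linear}, the product of these means is at least $1-8\ep c/b$ and at most
\[\exp\big(-\tfrac1{16}\min\{1,\ep c'/b\}\big)\le1-\tfrac1{32}\min\{1,\ep c'/b\}.\]
If $c\ge b/\ep$, the last minimum is at least $c'/c$, whose mean is at least $1/2$.
\end{proof}

\para{Concluding the proof of Lemma~\ref{lem:score}}
For $g=1,\ldots,G$, run an independent copy of the mechanism of Claim~\ref{cl:perc}, with $\ep/g^2$ and $bg^2$ in place of $\ep$ and $b$. Output the product of the $G$ outputs. This is private with parameter $3\ep\sum_gg^{-2}\le5\ep$. The product takes finitely many values. It is at most $6^{G+3(\log T)/b}$, because $\sum_g\lceil(\log_2T)/(bg^2)\rceil\le G+3(\log T)/b$.

The mean of the product is at least $1-(8\ep c/b)\sum_gg^{-4}\ge1-9\ep c/b$. Finally, every factor has mean at most $1$, and factor $g$ has mean at most $63/64$ once $c\ge g^4b/\ep$. This gives $\E Z\le\varphi(c)$. \qed

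\end{document}
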